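# Exact Detection Probabilities and a Gap Between Acquisition and Tracking for Moving Targets in Clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

A point target of known amplitude moves according to a known random law and is observed through adaptively chosen test functions in Gaussian white clutter. This paper asks how well it can be located in the limit of heavy clutter (many short measurements) followed by fine resolution. Suppose that the position has a uniformly bounded density and that the path in $\mathbb R^d$ is Hölder continuous of order above $1/d$. We prove that the optimal success probability over all adaptive strategies then equals the value of Koopman's search problem with the exponential detection law. The exponent $1/d$ cannot be lowered.

Brownian motion in the plane lies at this exponent. For it we prove that acquiring the target and tracking it have different sharp thresholds. In terms of the signal-to-clutter rate divided by the diffusivity, the thresholds satisfy $\pi\le\beta_1\le 8\pi$ and $12\pi\le\beta_2<\infty$. Between them the target can be reliably located to any accuracy at a time of the searcher's choosing. At any prescribed time, however, the error is at least of the order of the distance the target has diffused, even if its starting point is known.

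## 1 Introduction

In radar a wider beam collects more clutter. Iwen and Tewfik [1] built this effect into a model of sparse recovery and asked for the least number of adaptive measurements that locates a collection of spikes. Consider one stationary spike of amplitude $C$, with clutter of variance $\sigma^2$ over the search area. They showed that, as $\sigma^2\to\infty$, resolution $1/N$ is reached with probability $p$ using at most
$$12\pi\,\frac{\sigma^2}{C^2}\,\ln\frac{\log_2 2N}{1-p}$$
measurements. The targets that motivate this model move, and we study the same question when they do.

The stationary problem is now well understood. Order $\sigma^2/C^2$ measurements are necessary [2], [3] and sufficient [4]. Sharp constants at high reliability follow from change of measure [5] and sequential testing [6]. Exactly optimal rules have recently been found for scanning finitely many fixed channels [7], [8].

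For moving targets there is a large theory of optimal search [9], [10], [11]. It takes as given a law relating effort to detection probability, usually Koopman's exponential law. Less is known when one starts from the noisy measurements themselves. Kaspi, Shayevitz and Javidi [12] treat constant velocity and name stochastic motion as a direction for research. Coordinatewise sensing of randomly relocating targets is studied in [13], [14]. Inference of a diffusing target from complete noisy images, where no beam is controlled, is studied by the methods of statistical physics in [15], [16].

Our signal is $f_t=C\,\delta(\cdot-X_t)$, where $C>0$ is known and $X$ is a continuous random path in $\mathbb R^d$ of known law. The searcher divides $[0,T]$ into $m$ intervals of length $h$. In the $j$th interval it applies a bounded test function $\mathcal M_j\in L^2(\mathbb R^d)$, chosen from the earlier data and a random seed, and receives
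$$y_j=\frac Ch\int_{(j-1)h}^{jh}\mathcal M_j(X_t)\,dt+\langle\mathcal M_j,\mathcal P_j\rangle. \tag{1}$$
The $\mathcal P_j$ are independent Gaussian white noises, so the last term is $\mathcal N(0,\sigma^2\|\mathcal M_j\|_2^2)$. For a stationary target this is the Gaussian model of [1]. The *signal-to-clutter rate* $\rho$ is defined by
$$\rho=\frac{C^2}{\sigma^2h},\qquad\text{so that}\qquad \rho T=\frac{mC^2}{\sigma^2}. \tag{2}$$
We fix $\rho$ and let the searcher take $h$ as small as it likes. This is the heavy clutter regime, in which $\sigma^2\to\infty$ with $mC^2/\sigma^2$ fixed.

A moving target can be located in two senses.

1. **Acquisition.** The searcher either stays silent or declares a point $\hat x$ at a stopping time $\tau\le T$. The declaration is *correct* if $|\hat x-X_\tau|\le\varepsilon$. Let $A(T,\varepsilon)$ be the supremum of the probability of declaring, over strategies that declare incorrectly with probability at most $\varepsilon$.

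2. **Tracking.** The searcher must declare at the prescribed time $T$. Let $B(T,\varepsilon)$ be the supremum of the probability of being correct.

We write $A(T)$ and $B(T)$ for the limits as $\varepsilon\downarrow0$.

Section 2 states our results. Section 3 computes $A$ and $B$ for Hölder paths, and Section 4 treats Brownian motion in the plane. Section 5 lists what remains open.

## 2 Results and Discussion

In Koopman's problem one chooses in advance functions $\varphi_t\ge0$ with $\int\varphi_t\,dx\le1$. Its value, for total effort $\rho T/2$, is
$$V(T)=\sup_\varphi\ \mathbb E\left[1-\exp\left(-\frac\rho2\int_0^T\varphi_t(X_t)\,dt\right)\right]. \tag{3}$$
This is a concave maximization that involves no observations.

**Theorem 1.** *Suppose that $X$ is continuous and that the variables $X_t$, $0\le t\le T$, have densities bounded by a common constant $\mu^*$.*

1. *Both $A(T)$ and $B(T)$ are at most $V(T)$.*
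2. *If the paths are almost surely Hölder continuous of some fixed order $H>1/d$, then $A(T)=B(T)=V(T)$.*
3. *For every $H<1/d$ there is a motion with uniformly bounded densities and Hölder paths of order $H$ for which $B(T)=0$ for all $\rho$ and $T$.*

Part 2 needs no Markov property. Subject to the density bound, it covers stationary targets in every dimension, targets of bounded speed for $d\ge2$, and Brownian targets for $d\ge3$. In these cases neither signed test functions nor any form of feedback can beat the exponential law, and sequential tests of small cubes attain it.

For example, a stationary target that is uniform on $[0,1]^d$ has $V=1-e^{-mC^2/2\sigma^2}$. Success probability $p$ therefore costs $2(\sigma^2/C^2)\ln\frac1{1-p}$ measurements in our limit, in agreement with [5], [6]. Corollary 1 below treats several moving targets.

Our second result concerns the borderline case.

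**Theorem 2.** *Let $X_t=X_0+\sqrt D\,W_t$, where $W$ is standard Brownian motion in $\mathbb R^2$ and $X_0$ is independent of $W$ with a bounded density. Put $\beta=\rho/D$. There are absolute constants $\beta_1,\beta_2$ with*
$$\pi\le\beta_1\le8\pi<12\pi\le\beta_2<\infty$$
*for which the following hold.*

1. *If $\beta<\beta_1$, then $A(T)=0$ for all $T$. If $\beta>\beta_1$, then $A(T)\to1$ as $T\to\infty$.*
2. *If $\beta<\beta_2$, then $B(T)=0$ for all $T$. Moreover, for each $p>0$ there is $c=c(p,\beta)>0$ such that every strategy, even one that is told $X_0$, has $\mathbb P(|\hat x-X_T|\le c\sqrt{DT})\le p$.*
3. *If $\beta>\beta_2$, then $B(T)\ge A(T)$ for all $T$, and so $B(T)\to1$.*

Take $\beta=10\pi$, for instance. The target can be acquired with probability $0.99$ within a time that does not depend on the accuracy demanded. Yet at a prescribed time no strategy improves by more than a constant factor on simply reporting a known starting point.

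The following heuristic explains the gap. A beam of width $\ell$ gathers evidence at rate $\rho/\ell^d$, and the target stays in it for time about $\ell^{1/H}$. When $H>1/d$, narrow beams see an effectively stationary target. For planar Brownian motion they gather evidence of order $\beta$ at every scale. The time needed to find a lost target should then have a tail $t^{-\theta}$, with $\theta$ depending on $\beta$. Acquisition needs only $\theta>0$, whereas tracking needs losses of finite mean duration.

The proof separates the thresholds by two unrelated arguments. The constant $8\pi$ comes from Hersch's eigenvalue bound for the sphere [17], whose test functions we turn into beams. The constant $12\pi$ comes from the entropy cost of a trajectory that outruns the beam.

## 3 Hölder Spike Targeting

### 3.1 Continuous Strategies

After rescaling, Equation 1 returns $\int a(X_t)\,dt+\mathcal N(0,h)$ with $\|a\|_2^2=\rho$. It is convenient to work in continuous time and to allow several beams at once. A *continuous strategy* observes
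$$dY_t=a_t(X_t)\,dt+dZ_t,\qquad \int|a_t(x)|^2dx\le\rho,\qquad |a_t(x)|\le M.$$
Here $Z$ is Brownian motion in $\mathbb R^n$, and $n$ and $M$ are arbitrary finite constants. The components of $a_t$ are called *beams*. They are progressively measurable for the filtration $\mathcal F_t$ generated by the seed and $Y$.

Formally, let $X$, the seed and a Brownian motion $Y$ be independent under a *pure noise* law $\mathbb P_0$. The true law is $\mathbb P=L_T\,\mathbb P_0$, where
$$L_t=\exp\left(\int_0^ta_r(X_r)\cdot dY_r-\frac12\int_0^t|a_r(X_r)|^2dr\right).$$

**Lemma 1.** *If $X$ is continuous and $X_t$ has a density for each $t>0$, then continuous strategies give the same values $A(T)$ and $B(T)$ as the strategies of Equation 1.*

Proof: See Appendix A. □

From now on all strategies are continuous. Let $\mathbb E^X$ denote integration over the path with the data held fixed. Define $u_t(\phi)=\mathbb E^X[L_t\phi(X_t)]$, so that $p_t=u_t/u_t(1)$ is the posterior law of $X_t$ [18]. If $\mathsf S$ is the event of a correct declaration, then
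$$\mathbb P(\mathsf S)=\mathbb E_0\big[u_\tau(\{x:|x-\hat x|\le\varepsilon\});\ \tau\le T\big]. \tag{4}$$
We will also use the data processing inequality in the form
$$\mathrm{KL}(Q\|P)\ \ge\ Q(E)\ln\frac1{P(E)}-\mathsf h(Q(E)), \tag{5}$$
where $\mathsf h\le\ln2$ is the binary entropy.

### 3.2 Bounding the Success Probability

We compare with pure noise, as in [5], but separately for each path.

Proof of Theorem 1, part 1: Put $\varphi_t(x)=\rho^{-1}\mathbb E_0|a_t(x)|^2$, which is admissible in Equation 3. Given $X$, the divergence of $\mathbb P_0$ from $\mathbb P$ is
$$K(X)=\frac\rho2\int_0^T\varphi_t(X_t)\,dt.$$
Let $\alpha(X)=\mathbb P_0(\mathsf S\mid X)$. Under $\mathbb P_0$ the pair $(\tau,\hat x)$ is independent of $X$, so $\mathbb E\alpha\le\mu^*(2\varepsilon)^d$. Equation 5 gives
$$\mathbb P(\mathsf S^c\mid X)\ge\exp\left(-\frac{K+\mathsf h(\alpha)}{1-\alpha}\right).$$
As $\alpha\to0$, the right side tends to $e^{-K}$ uniformly in $K\ge0$. Hence $\mathbb P(\mathsf S)\le V(T)+o(1)$ as $\varepsilon\to0$, uniformly over strategies. □

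### 3.3 Attaining the Bound

The functional in Equation 3 is Lipschitz in $\varphi\in L^1(dt\,dx)$. It therefore suffices to attain it for $\varphi$ continuous in $(t,x)$ with compact support.

Fix $c\in(0,1)$ and $\gamma\in(1/H,d)$. Divide $[0,T]$ into slots of length $\Delta$, and set
$$\ell=\Delta^{1/\gamma},\qquad\omega=\rho\,\ell^{-d},\qquad\Gamma=\sqrt{\omega\Delta}.$$
As $\Delta\to0$, the product $\omega\Delta$ grows like a positive power of $1/\Delta$. Let $n$ be the largest $d$th power of an integer not exceeding $(1-c)\omega\Delta/(2c)$. To *measure* a cube $I$ of side $\ell$ is to use the beam $\sqrt\omega\,\mathbb I_I$. Distances in this subsection are in the maximum norm.

**Algorithm 1** SCAN AND HOLD (for $k$ targets)

In the slot beginning at time $t$:

1. Draw a point from $\varphi_t$, skipping the scan with the leftover probability. Center there a cubical block of $n$ cubes of side $\ell$.
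2. *Scan.* For at most $(1-c/4)\Delta$ time units, measure these cubes in turn. For each cube follow the increment of $\sqrt\omega\,Y_r-\omega r/2$. Move to the next cube when it reaches $-c$. Raise an alarm and end the scan when it reaches $\Gamma$.
3. *Hold.* For each current estimate $\hat x$, measure the $5^d$ cubes centered at $\hat x+\frac\ell2\{-2,\dots,2\}^d$, each for time $c\Delta/(4k5^d)$. Replace $\hat x$ by the center of any of them on which $Y$ has average slope above $\sqrt\omega/2$.
4. After an alarm, add the center of its cube as a new estimate, unless there are already $k$ estimates or one lies within $3\ell$.

Proof of Theorem 1, part 2: Take $k=1$, fix a Hölder path, and let $\Delta\to0$. In any slot the target moves $O(\ell^{\gamma H})=o(\ell)$.

In time units of $1/\omega$, the scan statistic is a Brownian motion with drift $+\frac12$ while the target is in the cube and $-\frac12$ otherwise. A cube that the target does not visit raises an alarm with probability at most $e^{-\Gamma}$. Its test lasts no longer than the hitting time of $-c$, which has mean $2c/\omega$. By the law of large numbers, $n$ such tests take at most $(1-c/2)\Delta$ with probability $1-o(1)$. A cube that contains the target throughout raises an alarm within time $4\Gamma/\omega=o(\Delta)$ with probability at least $1-e^{-c}-o(1)$.

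Consider the block centers for which the target spends the whole slot in one cube of the block. They form a set of volume $(1-o(1))n\ell^d$ within distance $o(1)$ of $X_t$. The slot therefore produces an alarm with probability at least
$$\Delta\left(c'\,\frac\rho2\,\varphi_t(X_t)-o(1)\right),\qquad c'=\frac{(1-c)(1-e^{-c})}{c},$$
uniformly in $t$. Given the path, different scans are independent. The probability of no alarm is thus at most $\exp(-c'\frac\rho2\int_0^T\varphi_t(X_t)dt)+o(1)$.

In step 3, a cube that always or never contains the target is misjudged with probability $e^{-\Omega(\omega\Delta)}$. The total number of tests is polynomial in $1/\Delta$. So with probability $1-o(1)$ there is no such error and no alarm from an unvisited cube.

On this event a new estimate is within $\ell$ of the target at the end of its slot. If an estimate is within $\ell$ at the start of a slot, one of its $5^d$ centers is within $\ell/4$, and that cube contains the target throughout. Some cube is therefore selected. The selected cube was visited, so the updated estimate is again within $\ell$.

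For acquisition, declare the first estimate. For tracking, declare the last. Integrate over paths by bounded convergence and let $c\to0$, so that $c'\to1$. □

**Corollary 1.** *Fix $k$, and let $k$ targets of amplitude $C$ move independently with a common law satisfying Theorem 1, part 2. The searcher lists $k$ points at time $T$. The optimal expected fraction of targets within $\varepsilon$ of a listed point tends to $V(T)$ as $\varepsilon\to0$.*

Proof: For the upper bound on one target, reveal the other paths and repeat Section 3.2 with $\mathbb E\alpha\le k\mu^*(2\varepsilon)^d$.

For the lower bound, fix $H'\in(1/d,H)$. If two paths meet, then for all large $J$ they come within $J^{-H'}$ at one of $J$ equally spaced times. This has probability $O(J^{1-dH'})\to0$. The paths therefore stay a positive distance apart almost surely. For small $\Delta$ each block and each holding window meets at most one target, and the preceding proof applies to each target. □

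### 3.4 Rougher Paths

Proof of Theorem 1, part 3: Choose $H'\in(H,1/d)$ with $H'>0$, and let
$$X_t=X_0+\int_0^t(t-r)^{H'-1/2}dW_r,$$
where $X_0$ has a bounded density $\mu$. These paths are Hölder of order $H$. Given the past up to time $r$, the variable $X_t$ is Gaussian with variance $v=(t-r)^{2H'}/(2H')$ in each coordinate.

Since $L_t=1+\int_0^tL_ra_r(X_r)\cdot dY_r$, the Itô isometry gives
$$\mathbb E_0|\hat u_t(\xi)|^2\le|\hat\mu(\xi)|^2+\int_0^te^{-v|\xi|^2}\,\mathbb E_0\big[u_r(|a_r|)^2\big]dr.$$
Integrate over $\xi$ and write $\psi(t)=\mathbb E_0\|u_t\|_2^2$. Then
$$\psi(t)\le\|\mu\|_2^2+c\int_0^t(t-r)^{-dH'}\,\mathbb E_0\big[u_r(|a_r|)^2\big]dr.$$
The kernel is integrable. The expectation is at most $M^2e^{M^2r}$, so $\psi$ is bounded. The expectation is also at most $\rho\,\psi(r)$. Gronwall's inequality for integrable kernels now bounds $\psi(T)$ independently of the strategy. By Equation 4, $\mathbb P(\mathsf S)\le(2\varepsilon)^{d/2}\psi(T)^{1/2}\to0$. □

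## 4 Brownian Spike Targeting in the Plane

A change of time reduces us to $D=1$ and $\rho=\beta$. The problem is then scale invariant. Dilating space by $\lambda$ and time by $\lambda^2$ replaces a beam $a(x)$ by $\lambda^{-1}a(x/\lambda)$, which has the same norm.

Let $g_t$ be the density of $\mathcal N(0,tI)$, and let $g=g_1$. We write $A_\mu$ and $B_\mu$ when $X_0$ has density $\mu$. Let $b(\beta,\varepsilon)$ be the optimal tracking probability at time $1$ when $X_0=0$ is known, and put $b(\beta)=\lim_{\varepsilon\to0}b(\beta,\varepsilon)$. All these quantities are nondecreasing in $\beta$. Define
$$\beta_1=\inf\{\beta:A_g(T)>0\text{ for some }T\},\qquad\beta_2=\inf\{\beta:b(\beta)>0\}.$$

For a finite signed measure or a function $\nu$, set $[\nu]_r^2=(2\pi)^{-2}\int|\xi|^{2r}|\hat\nu(\xi)|^2d\xi$. Itô's formula gives the Zakai and Kushner equations [18] in the form
$$d\hat u_t=-\tfrac12|\xi|^2\hat u_t\,dt+\widehat{a_tu_t}\cdot dY_t,\qquad d\hat p_t=-\tfrac12|\xi|^2\hat p_t\,dt+\widehat{(a_t-\bar a_t)p_t}\cdot dI_t. \tag{6}$$
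Here $\bar a_t=p_t(a_t)$, and the innovation $I$ is a Brownian motion under $\mathbb P$.

### 4.1 No Acquisition for $\beta\le\pi$

We use a second moment argument, in the spirit of those for directed polymers [19].

**Lemma 2.** *If $\beta\le\pi$ and $\mu$ is bounded, then every strategy, for every $T$, has $\mathbb P(\mathsf S)\le\sqrt{4\pi\varepsilon}\,[\mu]_{-1/2}$.*

Proof: Put $\tau=T$ if the strategy is silent. Apply Itô's formula to $|\hat u_t|^2$, take expectations, and integrate against $|\xi|^{-1}$. This gives
$$\mathbb E_0[u_\tau]_{-1/2}^2+\mathbb E_0\int_0^\tau[u_t]_{1/2}^2\,dt=[\mu]_{-1/2}^2+\mathbb E_0\int_0^\tau[a_tu_t]_{-1/2}^2\,dt,$$
with a sum over beams in the last term. Recall that
$$[\nu]^2_{-1/2}=\frac1{2\pi}\iint\frac{\nu(dx)\nu(dy)}{|x-y|}.$$
It follows that $\mathbb E_0[a_tu_t]^2_{-1/2}\le M^2e^{M^2t}[\mu]^2_{-1/2}$, so every term above is finite.

Lieb's sharp Hardy–Littlewood–Sobolev inequality [20] states in the plane that $[\phi]_{-1/2}^2\le\pi^{-1/2}\|\phi\|_{4/3}^2$. Its dual form is $\|\phi\|_4^2\le\pi^{-1/2}[\phi]_{1/2}^2$. With Hölder's inequality these give
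$$[a_tu_t]_{-1/2}^2\le\pi^{-1/2}\beta\,\|u_t\|_4^2\le\frac\beta\pi\,[u_t]_{1/2}^2.$$
Hence $\mathbb E_0[u_\tau]^2_{-1/2}\le[\mu]^2_{-1/2}$. Every disc $E$ of radius $\varepsilon$ has $u_\tau(E)^2\le4\pi\varepsilon[u_\tau]^2_{-1/2}$, and Equation 4 finishes the proof. □

### 4.2 Acquisition for $\beta>8\pi$

For $s\in(0,1)$ and $\delta\in[0,1]$, let $w_\delta(d\xi)=(2\pi)^{-2}e^{-\delta|\xi|^2}|\xi|^{-2-2s}d\xi$. For a probability measure $p$ and a beam $a$, define
$$F_\delta(p)=\int(1-|\hat p|^2)\,dw_\delta,\qquad R_\delta(p)=\int|\xi|^2|\hat p|^2\,dw_\delta,$$
$$G_\delta(p,a)=\int\big|\widehat{(a-p(a))p}\big|^2dw_\delta.$$
The quantity $F_0(p)$ is a multiple of $\iint|x-y|^{2s}p(dx)p(dy)$, so it measures spread. By Equation 6, diffusion increases $F_\delta(p_t)$ at mean rate $R_\delta$, and observation decreases it at mean rate $G_\delta$. The next lemma supplies a beam for which observation wins, whatever the shape of the posterior.

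**Lemma 3.** *For each $\beta_0>8\pi$ there is $s\in(0,1)$ with the following property. Every probability density $p\in L^2(\mathbb R^2)$ admits a continuous, compactly supported $a$ with $\|a\|_2\le1$ and $\beta_0G_0(p,a)>R_0(p)$.*

Proof: By Fatou's lemma $G_0(p,\cdot)$ is lower semicontinuous on $L^2$, so it suffices to find $a\in L^2$. Let
$$S(x)=\frac{(2x_1,\ 2x_2,\ |x|^2-1)}{1+|x|^2}$$
be the stereographic map. It has $|S|=1$ and $\int|\nabla S|^2=8\pi$.

Hersch's lemma [17] states that a nonatomic finite measure on the sphere can be moved by a Möbius map so that its center of mass is zero. Every such map is a translation and dilation of the plane followed by a rotation of the sphere. The inequality we want is invariant under translations and dilations. We may therefore assume that
$$\int S\,p^2\,dx=0. \tag{7}$$

Put $\varrho=\sqrt{4\pi}\,\|p\|_2$ and $\Gamma=\varrho^{-2s}$. We have $|\hat p|\le1$ and $\int|\hat p|^2=\pi\varrho^2$. Under these constraints $R_0$ is largest when $|\hat p|^2$ is the indicator of $\{|\xi|\le\varrho\}$. Thus
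$$R_0(p)\le\frac{\Gamma\,\|p\|_2^2}{1-s}. \tag{8}$$
Fix $\eta>0$ with $8\pi(1+\eta)<\beta_0$.

*Case 1: $\Gamma\le1+\eta$.* Let $N_i=\|(S_i-p(S_i))p\|_2$ and, when $N_i>0$, let $a_i=(S_i-p(S_i))p/N_i$. Equation 7 gives $\sum_iN_i^2\ge\|p\|_2^2$.

The measure $(a_i-p(a_i))p$ has total mass zero, and the integral of $S_i$ against it is $N_i$. The function $\tilde S_i=S_i-S_i(\infty)$ has an integrable Fourier transform, namely a multiple of the Bessel function $K_0(|\xi|)$ or of one of its first derivatives. Parseval's formula and the Cauchy–Schwarz inequality therefore give
$$N_i^2\le G_0(p,a_i)\,[\tilde S_i]_{1+s}^2.$$
So some $i$ has $G_0(p,a_i)\ge\|p\|_2^2/D_s$, where $D_s=\sum_i[\tilde S_i]^2_{1+s}$. Since $\nabla S\in H^1$, we have $D_s\to8\pi$ as $s\to0$. By Equation 8, for all small $s$,
$$\frac{G_0(p,a_i)}{R_0(p)}\ge\frac{1-s}{(1+\eta)D_s}>\frac1{\beta_0}.$$

*Case 2: $\Gamma>1+\eta$.* Let $E=\{|x|^2\le3\}$ and $a=p\,\mathbb I_E/\|p\,\mathbb I_E\|_2$. We have $S_3\ge\frac12$ outside $E$ and $S_3\ge-1$ inside. Equation 7 then shows that $p(a)^2=\|p\,\mathbb I_E\|_2^2\ge\|p\|_2^2/3$.

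Take $s$ so small that $4^s<1+\eta$, and consider the annulus $\varrho\le|\xi|\le\frac12$. Its $w_0$-measure is $(\Gamma-4^s)/(4\pi s)$. On it $|\widehat{ap}|\ge p(a)/2$, because $ap\ge0$ is supported in $E$ and $\cos(\sqrt3/2)>\frac12$. The integral of $|\hat p|^2\,dw_0$ over it is at most $\varrho^{-2-2s}\|p\|_2^2=\Gamma/(4\pi)$. The triangle inequality gives
$$\sqrt{G_0(p,a)}\ \ge\ p(a)\sqrt{\frac\Gamma{4\pi}}\left(\frac12\sqrt{\frac{1-4^s/(1+\eta)}{s}}-1\right).$$
By Equation 8, $G_0/R_0\to\infty$ as $s\to0$, uniformly in $p$. □

These beams are not uniformly bounded, so they cannot yet be used for feedback. The cutoff $\delta$ removes this difficulty. Fix $\beta_0$ and $s$ as in Lemma 3.

**Lemma 4.** *Let $\mathcal K$ be a weakly compact set of probability measures with uniformly bounded second moments, none of which is a point mass. There are $\delta\in(0,1]$ and finitely many bounded continuous $a_i$ with $\|a_i\|_2\le1$ such that the functions*
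$$\Theta_i(p)=\beta_0G_\delta(p,a_i)-R_\delta(p)$$
*are continuous on $\mathcal K$ and satisfy $\max_i\Theta_i>0$ there.*

Proof: Fix $\delta>0$ and a bounded continuous $a$. The integrands defining $F_\delta$, $R_\delta$ and $G_\delta(\cdot,a)$ are $O(|\xi|^2)$ uniformly on $\mathcal K$, so all three are continuous there. By compactness it suffices to find one $\delta$ for which each $p\in\mathcal K$ has a suitable beam.

Suppose there is none. Then there are $\delta_n\to0$ and $p_n\to p$ in $\mathcal K$ with
$$\beta_0G_{\delta_n}(p_n,a)\le R_{\delta_n}(p_n)=R_0(p_n*g_{\delta_n}) \tag{9}$$
for every bounded continuous $a$ with $\|a\|_2\le1$. Let $N_n=\|p_n*g_{\delta_n}\|_2$. Passing to a subsequence, either $N_n$ is bounded or $N_n\to\infty$.

If $N_n$ is bounded, then $p\in L^2$. Also $R_{\delta_n}(p_n)\to R_0(p)$, since frequencies above $\Xi$ contribute at most $\Xi^{-2s}N_n^2$. Use in Equation 9 the beam that Lemma 3 provides for $p$. Fatou's lemma gives a contradiction.

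If $N_n\to\infty$, the right side of Equation 9 is $O(N_n^{2-2s})$ by Equation 8. Let $r_n=p_n*g_{2\delta_n}$. Then $\|r_n\|_2\le N_n$, and $\nu_n=r_np_n/N_n^2$ is a probability measure. For continuous $\phi$ with $|\phi|\le1$, the beam $a=\phi r_n/N_n$ satisfies
$$(a-p_n(a))p_n=N_n\big(\phi\nu_n-\nu_n(\phi)p_n\big).$$
Equation 9 forces the Fourier transform of $\phi\nu_n-\nu_n(\phi)p_n$ to tend to zero in $L^2_{\rm loc}$. The choice $\phi=1$ shows that $\nu_n\to p$ weakly. It then follows that $\phi p=p(\phi)p$ for every $\phi$. So $p$ is a point mass, which is a contradiction. □

**Lemma 5.** *If $\beta>\beta_0>8\pi$ and $\lambda=\beta/\beta_0-1$, then $1-A_g(T)\le c\,(\lambda T)^{-s}$. The positive constants $c$ and $s$ depend only on $\beta_0$.*

Proof: We may assume that $\Lambda=(\lambda T)^s\ge1$. Let $\chi(p)=\iint\min(1,|x-y|)\,p(dx)p(dy)$. For small $\varepsilon$ and large $\Lambda'$, apply Lemma 4 to
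$$\mathcal K=\Big\{p:\ \chi(p)\ge\varepsilon^2/2,\ \int|x|^2dp\le\Lambda'\Big\}.$$

**Algorithm 2** CONTRACT THE POSTERIOR

1. Choose $i$ maximizing $\Theta_i(p_t)$. Use the beam $\sqrt\beta\,a_i$ until $\Theta_i(p_t)=0$, and repeat.
2. Stop at the first time $\zeta$ at which $\chi(p_t)\le\varepsilon^2/2$, or $\int|x|^2dp_t\ge\Lambda'$, or $F_\delta(p_t)\ge\Lambda$, or $t=T$.
3. In the first case declare a point $\hat x$ with $\int\min(1,|x-\hat x|)\,dp_\zeta\le\varepsilon^2$. Otherwise stay silent.

The beams are uniformly bounded, so $p_t$ and its second moment are continuous in $t$. Since $\max_i\Theta_i$ is bounded away from zero on $\mathcal K$, the switching times cannot accumulate. By Markov's inequality an incorrect declaration has probability at most $\varepsilon$.

Before time $\zeta$ we have $\beta G_\delta(p_t,a_i)\ge(1+\lambda)R_\delta(p_t)$. Apply Itô's formula to $|\hat p_t|^2$, take expectations, and integrate against $w_\delta$. As $R_\delta$ is bounded, we obtain
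$$\mathbb E F_\delta(p_\zeta)+\lambda\,\mathbb E\int_0^\zeta R_\delta(p_t)\,dt\le F_0(g). \tag{10}$$

For $\varrho\le1$, the annulus $\varrho\le|\xi|\le2\varrho$ has $w_\delta$-measure at least $c_1\varrho^{-2s}$, where $c_1\in(0,1]$ is absolute. Choose $\varrho$ to make this bound equal to $2\Lambda$. If $F_\delta(p)\le\Lambda$, the integral of $|\hat p|^2dw_\delta$ over the annulus is at least $\Lambda$. Hence
$$R_\delta(p)\ge\varrho^2\Lambda=c_2\Lambda^{1-1/s}.$$

Equation 10 now bounds the probabilities of the third and fourth stopping conditions by $F_0(g)/\Lambda$ and $F_0(g)/(c_2\Lambda)$. The posterior second moment is a submartingale, so the second condition has probability at most $(2+2T)/\Lambda'$. Let $\Lambda'\to\infty$. □

### 4.3 Losing the Target at $\beta=12\pi$

Fix $\beta=12\pi$ and a strategy with bound $M$, extended by zero after time 1. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the path up to time $t$.

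A *piece* at time $t$ is a nonzero measure $\nu=w\mathbb P$, where $0\le w\le1$ is $\mathcal G_t$-measurable. Its mass is denoted by $|\nu|$. The piece is *$v$-spread* if, under $\nu/|\nu|$, the law of $X_t$ given $\mathcal F_t$ has density at most $1/v$. We show that spread can be gained faster than mass is lost.

**Lemma 6.** *There are absolute constants $K,\gamma>1$ and $\kappa\in(0,1)$ with $\kappa\gamma\ge2$ and the following property. Let $\nu$ be a piece at time $t$, and suppose that $\nu$ is $v$-spread or that $v\le M^{-2}$. Then there is a $\gamma v$-spread piece $\nu'\le\nu$ at time $t+Kv$ with $|\nu'|=\kappa|\nu|$.*

Proof: We tilt the motion in the manner of Donsker and Varadhan [21]. The probability density
$$q(x)=\frac{1}{5\pi^{3/2}}\,e^{-|x|^4/100}$$
satisfies
$$\int|x|^2q=\frac{10}{\sqrt\pi},\qquad\int|\nabla\ln q|^2q=\frac{1.6}{\sqrt\pi},\qquad\int x\cdot\nabla q=-2.$$
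Consequently
$$\theta_*:=\frac18\int|x+\nabla\ln q|^2q+\frac\beta2\|q\|_\infty=\frac{2.65}{\sqrt\pi}-\frac12<0.996. \tag{11}$$

Let $U$ be the stationary diffusion with drift $\frac12\nabla\ln q$ and unit diffusivity. Its marginal density is $q$. Put $\xi_r=\sqrt r\,U_{\ln r}$ for $1\le r\le K$, and join $0$ to $\xi_1$ by a Brownian bridge. For $r\ge1$ the process $\xi$ has unit diffusivity and drift $(U+\nabla\ln q(U))/(2\sqrt r)$. By Girsanov's theorem its divergence from Wiener measure is at most
$$\mathrm{KL}(q\|g)+\frac{\ln K}{8}\int|x+\nabla\ln q|^2q.$$

Let $Q$ agree with $\nu/|\nu|$ on $\mathcal G_t$. After time $t$, let the data be pure noise and let $X_{t+r}=X_t+\sqrt v\,\xi_{r/v}$. The noise and $\xi$ are independent of each other and of $\mathcal G_t$. On $\mathcal G_{t+Kv}$, the divergence of $Q$ from $\nu/|\nu|$ is the divergence of $\xi$ plus
$$\frac12\int_0^{Kv}\mathbb E_Q|a_{t+r}(X_{t+r})|^2dr.$$
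Under either hypothesis the range $r\le v$ contributes at most $\beta/2$. For $r\ge v$, the $Q$-law of $X_{t+r}$ given $\mathcal F_{t+r}$ has density at most $\|q\|_\infty/r$. The total divergence is therefore at most $\theta_*\ln K+c_0$, with $c_0$ absolute.

Let $\Lambda$ be the density of $Q$ with respect to $\nu/|\nu|$. Put $E=\{\Lambda\le K^{0.998}\}$ and $c=10^{-3}$. Since $\mathbb E_Q\ln_+\Lambda\le\theta_*\ln K+c_0+1$, Markov's inequality and Equation 11 give $Q(E)\ge2c$ for large $K$.

Let $E'=E\cap\{Q(E\mid\mathcal F_{t+Kv})\ge c\}$, so that $Q(E')\ge c$. Under $Q$ conditioned on $E'$, the law of $X_{t+Kv}$ given the data has density at most
$$\frac{\|q\|_\infty}{cKv}\le\frac1{cKv}.$$
The measure $|\nu|K^{-0.998}\,\mathbb I_{E'}Q$ is dominated by $\nu$ and has mass at least $cK^{-0.998}|\nu|$. Scale it down to exactly this mass. This gives the claim with $\gamma=cK$ and $\kappa=cK^{-0.998}$. Finally, $\kappa\gamma=c^2K^{0.002}\ge2$ for large $K$. □

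**Lemma 7.** $b(12\pi)<1$.

Proof: Put $v_j=\gamma^{j-J}/(2K)$, with $J\ge1$ so large that $v_0\le M^{-2}$. Start with $\mathbb P$ as a piece of level 0 at time 0.

Split each piece of level $j<J$ at time $t$ into two pieces at time $t+Kv_j$. One is the $v_{j+1}$-spread piece from Lemma 6, which receives level $j+1$. The other is the remainder, which returns to level 0.

The masses evolve as a Markov chain that moves up with probability $\kappa$ and otherwise restarts. The mean time $e_j$ to reach level $j$ satisfies
$$e_0=0,\qquad e_{j+1}=\frac{e_j+Kv_j}{\kappa}.$$
Because $\kappa\gamma\ge2$, induction gives $e_j\le Kv_j$. In particular $e_J\le\frac12$, whatever the value of $M$. The pieces of level $J$ created by time 1 therefore have total mass at least $\frac12$, and their sum is dominated by $\mathbb P$.

Let $\nu$ be one of these pieces. Continue $\nu/|\nu|$ from its time of creation to time 1 with ordinary Brownian motion and pure noise, and call the resulting law $Q$. Since $\nu$ is $v_J$-spread, $Q$ has divergence at most $\beta K$ from $\nu/|\nu|$. Also $Q(\mathsf S)\le2\pi K\varepsilon^2\le\frac12$ for small $\varepsilon$. Equation 5 gives $\nu(\mathsf S^c)\ge e^{-2(\beta K+1)}|\nu|$. Summing over the pieces, every strategy fails with probability at least $\frac12e^{-2(\beta K+1)}$. □

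### 4.4 Zero-One Laws

We next show that each transition is sharp.

**Lemma 8.** *Suppose that $1-A_g(T_0)<\alpha<1$, and put*
$$\theta=\frac{\ln(1/\alpha)}{4\ln(3+3T_0)}.$$
*Then $A_g(T)\to1$. If $\theta>1$, then also $b(\beta)=1$.*

Proof: Regard $X$ as Brownian motion started from the origin and observed from time 1. Let $K=1+T_0$. Take an acquisition strategy on $[1,K]$, for a very small $\varepsilon$, that is silent with probability at most $\alpha$. Run rescaled copies with fresh seeds on the intervals $[t_j,Kt_j]$, where $t_j=(3K)^j$, and report the first declaration.

Given $X$, the trials are independent. Trial $j$ is silent with a probability $f_j\in[0,1]$ that depends only on its own segment of the path, and $\mathbb Ef_j\le\alpha$. Let
$$\psi_j(x)=\mathbb E\big[f_j\cdots f_{n-1}\mid X_{t_j}=\sqrt{t_j}\,x\big],\qquad\psi_n=1.$$
Across the gap $[Kt_j,t_{j+1}]$, the normalized position moves by the Ornstein–Uhlenbeck operator $\mathcal O$ with correlation $3^{-1/2}$. Nelson's theorem [22] states that $\|\mathcal O\psi\|_{L^4(g)}\le\|\psi\|_{L^2(g)}$. The Markov property and Hölder's inequality give
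$$\|\psi_j\|_{L^2(g)}\le(\mathbb Ef_j^4)^{1/4}\|\mathcal O\psi_{j+1}\|_{L^4(g)}\le\alpha^{1/4}\|\psi_{j+1}\|_{L^2(g)}.$$
So the first $n$ trials are all silent with probability at most $\alpha^{n/4}$.

On any finite horizon we thus have a strategy with $\mathbb P(\tau>t)\le ct^{-\theta}$ throughout the horizon. Its tolerance and error probability are as small as we like, and $c$ depends only on $\alpha$ and $T_0$. In particular $A_g(T)\to1$.

Now let $\theta>1$, let $X_0$ be known, and take an integer horizon $n$. Count time 0 as a declaration. After each declaration, wait one time unit and run the strategy above, centered at the declared point, with tolerance and error probability $\varepsilon=n^{-2}$.

After a correct declaration, the position at the end of the wait is within total variation $\varepsilon$ of the assumed Gaussian. Outside an event of probability $O(n\varepsilon)$, all declarations are therefore correct, and their times agree with those of a renewal process.

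Each unit interval contains at most one renewal. The last renewal before $n$ is thus older than $r$ with probability $O(\sum_{j\ge r-1}j^{-\theta})=O(r^{1-\theta})$. Reporting the last declared point gives an error that is bounded in probability as $n\to\infty$. Rescaling the horizon to 1 divides this error by $\sqrt n$, so $b(\beta)=1$. □

**Lemma 9.** *If $b(\beta)>0$, then $b(\beta')=1$ for every $\beta'>\beta$.*

Proof: Write $b=b(\beta)$. Fix $\eta>0$ and $0<r_2<r_1<1$. Choose $\varepsilon_0\le1$ with $b(\beta,\varepsilon_0)\le b+\eta$, and put $\varepsilon=\varepsilon_0\sqrt{r_2}$. Take a strategy that succeeds at tolerance $\varepsilon$ with probability at least $b-\eta$. By Lemma 1 it may be taken to have the form of Equation 1.

Let $m_t(x)$ be its probability of success given $\mathcal F_t$ and $X_t=x$. For $t\le1-r_2$, scale invariance gives
$$m_t(x)\le b\big(\beta,\varepsilon/\sqrt{1-t}\big)\le b+\eta.$$
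On the other hand, $\mathbb E\,m_t(X_t)\ge b-\eta$. The set $\Omega_t=\{x:m_t(x)\ge b/2\}$ is known to the searcher, and Markov's inequality gives
$$\mathbb P(X_t\notin\Omega_t)\le4\eta/b. \tag{12}$$

This set is small. Fix the data up to time $t$ and start the target from $x$. Let $m^0(x)$ be the success probability when the remaining data are pure noise, and let $K(x)$ be the divergence of that law from the true one. Then
$$\int m^0\,dx=\pi\varepsilon^2\le\pi(1-t),\qquad\int K\,dx\le\frac\beta2(1-t).$$
Pinsker's inequality gives $m_t\le m^0+\sqrt{K/2}$. So on $\Omega_t$ either $m^0\ge b/4$ or $K\ge b^2/8$. The area of $\Omega_t$ is therefore at most $c_1(1-t)$, where $c_1=4\pi/b+4\beta/b^2$.

Define $c>0$ by $2c^2c_1=\beta'-\beta$. During $[1-r_1,1-r_2]$ run, alongside the given strategy, the two beams
$$c\,(1-t)^{-1/2}\tanh(x_i)\,\mathbb I_{\Omega_t}(x),\qquad i=1,2.$$
The total squared norm is at most $\beta'$. Let $Y^i$ be the outputs of these beams, and let $\Lambda=\ln(r_1/r_2)$. By Equation 12,
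$$\mathbb E\left|\frac1{c\Lambda}\int_{1-r_1}^{1-r_2}\frac{dY^i_t}{\sqrt{1-t}}-\tanh X_1^i\right|\le\sqrt{r_1}+\frac{4\eta}b+\frac1{c\sqrt\Lambda}.$$
The constant $c$ does not depend on $\eta$, $r_1$ or $r_2$, so the right side can be made arbitrarily small. Inverting $\tanh$ estimates $X_1$ to any tolerance with probability arbitrarily near 1. □

It remains to pass between initial distributions.

**Lemma 10.** *Let $\mu$ be a bounded density.*

1. *If $A_g(T)\to1$, then $A_\mu(T)\to1$.*
2. *If $A_\mu(T)>0$, then $A_g(T)>0$.*
3. *If $b(\beta)=1$, then $B_\mu(T)\ge A_\mu(T)$.*

Proof: If $\mu'\ll\mu''$ and $0\le f_n\le1$, then $\int f_n\,d\mu''\to0$ implies $\int f_n\,d\mu'\to0$. Apply this to the probabilities of silence and of error given $X_0$. This proves part 1.

For part 2, take nearly optimal strategies for $\mu$ with $\varepsilon\to0$, and feed them simulated pure noise during $[0,t_0]$. The new law has divergence at most $\beta t_0\|\mu\|_\infty/2$ from the old one. For small fixed $t_0$, Pinsker's inequality keeps the probability of declaring bounded away from zero. By Equation 5 the probability of an incorrect declaration still tends to zero. So does the probability of a declaration before $t_0$, since a correct one has probability $O(\varepsilon^2)$. We have thus obtained strategies for the initial density $\mu*g_{t_0}$. This density is equivalent to $g$, so the first paragraph applies in both directions.

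For part 3, fix a tolerance and a small $r>0$. Take an accurate strategy for a known start. Its rescalings to horizons in $[r,T]$ have a common bound $M$.

These rescalings are insensitive to a small error in the start. During the first $\delta<r$ time units the data are within total variation $M\sqrt\delta$ of pure noise. Starting points $\varepsilon'$ apart give laws of $X_\delta$ within total variation $\varepsilon'/\sqrt\delta$. Choose $\delta$ and then $\varepsilon'$ to make both quantities small.

Now acquire the target with tolerance $\varepsilon'$. If at least $r$ time units remain, run the rescaled strategy from the declared point. Otherwise report that point itself. The success probability can be made arbitrarily close to $A_\mu(T)$ or larger. □

### 4.5 Summary

Proof of Theorem 2: Lemmas 2 and 5 give $\pi\le\beta_1\le8\pi$. Part 1 follows from Lemma 8 and the first two parts of Lemma 10.

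By Lemma 9, $b(\beta)=1$ for all $\beta>\beta_2$. Lemma 7 therefore gives $\beta_2\ge12\pi$. By Lemma 5, $A_g(1)\to1$ as $\beta\to\infty$. So Lemma 8 applies with $\theta>1$ for large $\beta$, and $\beta_2<\infty$.

If $\beta<\beta_2$, then $b(\beta)=0$. By scaling, a strategy that is told $X_0$ comes within $c\sqrt{DT}$ of $X_T$ with probability at most $b(\beta,c)$. This tends to zero with $c$, which proves part 2. Part 3 follows from the last part of Lemma 10. □

Taking $\beta_0=8.5\pi$ in Lemma 5 and using Equation 2 gives a bound on the number of measurements.

**Corollary 2.** *In Theorem 2, let $X_0$ be standard Gaussian and let $\beta\ge9\pi$. Then*
$$1-A(T)\le c\left(\frac{mC^2}{\sigma^2}\right)^{-s}$$
*for absolute constants $c,s>0$. If $\beta>\beta_2$, the same bound holds for $1-B(T)$.*

Thus order $\sigma^2/C^2$ measurements suffice for acquisition with any fixed probability below 1, as for a stationary target. This includes the range $9\pi\le\beta<\beta_2$, in which tracking is impossible.

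## 5 Conclusion

For paths smoother than the exponent $1/d$, and positions with bounded densities, adaptive sensing in heavy Gaussian clutter reduces exactly to Koopman's problem. Optimal plans from search theory then yield asymptotically optimal measurement strategies through Algorithm 1. For planar Brownian motion the reduction can fail, and the ability to acquire a target no longer implies the ability to track it.

We have not determined $\beta_1$ or $\beta_2$ exactly, nor the behavior at these two points. Algorithm 2 uses the full posterior and signed beams obtained by compactness. We make no claim about its running time, or about how small $h$ must be for a given tolerance. It would be useful to know whether the gap persists when only indicator functions may be measured.

## A Proof of Lemma 1

A strategy for Equation 1 becomes a continuous strategy if it is switched off when a normalized test function first exceeds $M$ in absolute value. For large $M$ this has arbitrarily small probability.

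Conversely, take a continuous strategy. Round $\tau$ up to a fine grid and $\hat x$ to a large finite set. By continuity of $X$, this costs arbitrarily little in tolerance and probability.

Approximate $a$ in $L^2(\mathbb P_0\times dt\times dx)$ by simple processes $a'$ obeying the same bounds. These can be chosen constant between grid times, with finitely many possible values, all continuous and compactly supported. Each value is selected by the seed and the earlier grid values of $Y$.

Since $X_t$ has a density, $a'_t(X_t)\to a_t(X_t)$ boundedly in measure. Hence $L'_T\to L_T$ in probability, and in $L^1(\mathbb P_0)$ by Scheffé's lemma. The laws therefore converge in total variation. After refining the grid, the decisions $(\tau,\hat x)$ can likewise be approximated in probability by adapted functions of the seed and the grid values.

It remains to share time among the beams. A zero beam can be simulated from the seed. After a small perturbation, and the addition of a beam whose output is ignored, we may assume that
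$$\|a^i\|_2^2=\frac{\rho\,n_i}{n_*}$$
for positive integers $n_i$ with sum $n_*$.

Cut each grid interval into groups of $n_*$ measurements. In each group spend $n_i$ measurements on $\sqrt{n_*/n_i}\,a^i$. Sum the rescaled outputs for beam $i$ over the grid interval and multiply by $\sqrt{n_*/n_i}$. The result has the same noise variance as the increment of $Y^i$. Its mean is a Riemann sum converging to $\int a^i(X_t)\,dt$ as $h\to0$.

Given $X$, only finitely many Gaussian vectors are involved, so their joint law converges in total variation. Integrating over $X$ completes the proof. □
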